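\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{When to Re-transmit for Freshness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a slotted link on which a base station (BS) with room for one packet sends randomly arriving updates to a user. The BS transmits whenever it has a packet. A first transmission succeeds with probability $q_1$, and every re-transmission succeeds with probability $q_2>q_1$. When a fresh packet finds an old one in the queue, the BS must drop one of the two, with the aim of minimizing the average age of the user. Banerjee, Ulukus and Ephremides showed, under a side condition on the ages of the user and the packet, that if keeping the old packet is optimal, then it stays optimal when the age of the user is increased. In this paper, we give a short self-contained proof of this result, which uses no discounting, truncation or differentiation. The proof does not need the side condition, and it shows that each additional unit of age at the user raises the advantage of re-transmitting by at least $q_2-q_1$.
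\end{abstract}

\section{Introduction}
We consider a base station (BS) which keeps a user updated over an unreliable channel, and we measure freshness by the age of information \cite{survey}. The user combines its observations of a packet, as in hybrid automatic repeat request (HARQ). Thus, the success probability $q_2$ of a re-transmission exceeds the success probability $q_1$ of a first transmission. An arrival during the service of an old packet then forces a choice between the packet which is more likely to go through and the packet which is fresher.

Earlier works on HARQ and preemption fall into two groups. The first group evaluates the age under prescribed families of policies, e.g., \cite{najm,multi,akar}. The second group characterizes optimal policies, e.g., \cite{ceran,wang,bue,bu,li}. In this group, \cite{bu} obtains thresholds in the age of the user for a truncated generate-at-will model under additional assumptions, and \cite{li} obtains thresholds in the age of the packet for exponential service in continuous time.

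Our model is that of Banerjee, Ulukus and Ephremides \cite{bue}. Suppose that a fresh packet arrives when the user has age $v_1$ and the old packet has age $v_2$. Their main result \cite[Thm.~2]{bue} states that, if $v_1\geq q_2v_2/(q_2-q_1)$ and re-transmitting is optimal at $(v_1,v_2)$, then re-transmitting is optimal at $(v_1+x,v_2)$ for all $x\geq 0$. Their proof, which is the only one we know of, discounts the cost, truncates the state space, and extends it to real ages. It then compares left derivatives of the value function at different packet ages by a joint induction on two inequalities, passes to the limit, and integrates \cite[Lem.~7]{bue}. A further induction, given as a sketch, and the removal of the truncation complete the argument.

In this paper, we prove this result directly for the average cost, for all $0\leq q_1<q_2\leq1$ and without the condition on $v_1$. This is the form in which it is described in the introduction of \cite{bue}. The idea is that the present age of the user is paid for only until the next delivery. Hence, the value of sending a fresh packet is an infimum of affine functions of $v_1$, whose slopes are expected numbers of failures. It is therefore concave, with slope at least $(1-q_1)/q_2$. Inserting these two facts into one optimality equation gives the theorem in a few lines, and neither inequality of \cite[Lem.~7]{bue} is needed. On the way, we recover the existence of an optimal stationary policy and its monotonicity in $v_2$ \cite[Thm.~1, Lem.~4]{bue}.

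Several ingredients are known. Concavity of the discounted value function appears in \cite[Lem.~6]{bue}, where it justifies the use of left derivatives, and in \cite[Thm.~3]{bu}. A comparison of mean delivery times determines the direction of a threshold in the rate selection problem of \cite{yao}. The construction of relative values from a regeneration cycle is classical \cite{hordijk,bertsekas}, as is the fact that optimal policies satisfy the optimality equation at their positive recurrent states \cite{sennott}. We prove everything that we use. Our contribution is the short derivation of the threshold structure from concavity and the slope bound.

\section{System Model and Problem Formulation}
Time is slotted. At the beginning of each slot, a fresh packet arrives with probability $p\in(0,1]$, independently of the past. The BS stores at most one packet, and it transmits in every slot in which it has one. A packet goes through with probability $q_1$ at its first attempt, and with probability $q_2$ at each later attempt, where $0\leq q_1<q_2\leq 1$. The BS learns the outcome at the end of the slot, and a delivered packet leaves the queue. The only decision arises when a fresh packet finds an old one in the queue. The BS then transmits one of them and drops the other.

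The age $v(t)$ of the user is the time elapsed since the arrival of the last packet delivered before slot $t$. Let $\Pi$ be the set of causal, possibly randomized, policies. For an initial state $s$, the average age under $\pi\in\Pi$ is
\begin{align}\label{eq:J}
J^{\pi}(s)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E^{\pi}_{s}[v(t)].
\end{align}
A policy is optimal if it minimizes \eqref{eq:J} for every $s$.

\section{Optimal Policy}
We begin by recalling the Markov decision process of \cite{bue}.

\textit{State:} A state is $s=(v_1,v_2,b)$. Here, the integer $v_1\geq1$ is the age of the user, and $v_2\in\{1,\dots,v_1\}$ is the age of the queued packet, with $v_2=\infty$ for an empty queue. We have $b=1$ if a fresh packet has just arrived, and $b=0$ otherwise.

\textit{Action space:} Action $0$ re-transmits the queued packet and requires $v_2<\infty$. Action $1$ transmits the fresh packet and requires $b=1$. Action $2$, idling, is taken only when neither is available. We write $s(t)$ and $a(t)$ for the state and the action in slot $t$. Minima over $a$ range over the available actions.

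\textit{Transition probabilities:} The next pair of ages is as follows.
\begin{center}
\begin{tabular}{cccc}
action & success prob. & on success & otherwise\\ \hline
$0$ & $q_2$ & $(v_2+1,\infty)$ & $(v_1+1,v_2+1)$\\
$1$ & $q_1$ & $(1,\infty)$ & $(v_1+1,1)$\\
$2$ & $0$ & -- & $(v_1+1,\infty)$
\end{tabular}
\end{center}
The next value of $b$ is an independent Bernoulli$(p)$ variable. For a function $f$ of the state, we write
\begin{align*}
\bar f(v_1,v_2)=(1-p)f(v_1,v_2,0)+pf(v_1,v_2,1).
\end{align*}

\textit{Cost:} The cost $C(s,a)$ is the expected age of the user in the next slot, so that \eqref{eq:J} is the average cost.

We write the proofs for $q_1>0$, which the recurrence argument of \cite{bue} also requires. The boundary case $q_1=0$ is settled at the end of the section.

Let $\tau$ be the first time $t\geq1$ with $v(t)=1$, i.e., the end of the first slot in which action $1$ succeeds. For real $\lambda$, define
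\begin{align}\label{eq:h}
h_\lambda(s)=\inf_{\pi\in\Pi}\E^{\pi}_{s}\left[\sum_{t=1}^{\tau}\big(v(t)-\lambda\big)\right].
\end{align}
Whatever the past and the action in slot $t$, the queue is empty after this slot with probability at least $q_1$. In that case, a packet arrives and goes through in the next slot with probability $pq_1$. Thus, $\Prob(\tau>2k)\leq(1-pq_1^2)^k$, and $\E[\tau^2]$ is bounded uniformly over policies and initial states. Since $1\leq v(t)\leq v_1+t$, there is a constant $c_\lambda$ such that
\begin{align}\label{eq:growth}
-c_\lambda\leq h_\lambda(v_1,v_2,b)\leq c_\lambda v_1 .
\end{align}

The next theorem is the standard step from \eqref{eq:h} to the average cost optimality equation.

\begin{theorem}\label{th:1}
There is a number $g$ such that $h=h_g$ satisfies
\begin{align}\label{eq:acoe}
g+h(s)=\min_a Q(s;a)
\end{align}
for all $s$, where
\begin{align*}
Q(s;a)=C(s,a)+\E[h(s(1))\mid s(0)=s,\,a(0)=a].
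\end{align*}
Every policy which always takes a minimizing action in \eqref{eq:acoe} is optimal, with average age $g$. Conversely, every optimal stationary deterministic policy takes a minimizing action at each of its positive recurrent states.
\end{theorem}

\begin{proof}
Let $\phi(\lambda)=\bar h_\lambda(1,\infty)$. By \eqref{eq:h} and \eqref{eq:growth}, $\phi$ is concave and finite on $\mathbb{R}$, and hence continuous. Also, $\phi(0)>0$, and $\phi(\lambda)\leq\phi(0)-\lambda$ for $\lambda\geq0$. We can therefore choose $g$ with $\phi(g)=0$. Conditioning on the first slot in \eqref{eq:h} gives
\begin{align*}
h(s)=\min_a\big\{C(s,a)-g+\E[h(s(1))\mathbf{1}_{\{\tau>1\}}\mid s,a]\big\}.
\end{align*}
Given $\tau=1$, the mean of $h(s(1))$ is $\phi(g)=0$. Thus, we may remove the indicator, which yields \eqref{eq:acoe}.

Now, let $\delta(t)=Q(s(t);a(t))-g-h(s(t))\geq0$. Under any policy, taking expectations and summing gives
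\begin{align*}
\sum_{t=1}^{T}\E[v(t)]=Tg+h(s)-\E[h(s(T))]+\sum_{t=0}^{T-1}\E[\delta(t)].
\end{align*}
If $\pi$ takes only minimizing actions, then $\delta(t)=0$, and the lower bound in \eqref{eq:growth} gives $J^\pi(s)\leq g$. For any $\pi$ with $J^\pi(s)<\infty$, the mean $\E[v(T)]$ is bounded along a subsequence, so the upper bound in \eqref{eq:growth} gives
\begin{align*}
J^\pi(s)\geq g+\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[\delta(t)]\geq g.
\end{align*}
The last inequality is strict if $\pi$ is stationary and $s$ is a positive recurrent state at which its action is not minimizing.
\end{proof}

As usual, we call an action \emph{optimal} at $s$ if it attains the minimum in \eqref{eq:acoe}. For finite $v_2$, define the values of re-transmitting and of sending a fresh packet as
\begin{align*}
R(v_1,v_2)=h(v_1,v_2,0),\qquad F(v_1)=h(v_1,\infty,1).
\end{align*}
Only one action is available at each of these two states, and a dropped packet has no effect on the future. Hence, at $s=(v_1,v_2,1)$, we have $Q(s;0)=g+R(v_1,v_2)$ and $Q(s;1)=g+F(v_1)$. In particular,
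\begin{align}\label{eq:min}
h(v_1,v_2,1)=\min\{R(v_1,v_2),F(v_1)\}.
\end{align}
The advantage of re-transmitting is
\begin{align*}
D(v_1,v_2)=F(v_1)-R(v_1,v_2).
\end{align*}
Action $0$ is optimal exactly when $D\geq0$, and action $1$ is optimal exactly when $D\leq0$. We write $\partial$ for the forward difference in $v_1$, e.g., $\partial F(v_1)=F(v_1+1)-F(v_1)$.

Next, we read off the shape of $R$ and $F$ from \eqref{eq:h}.

\begin{lemma}\label{lem:1}
$R(v_1,v_2)$ is non-decreasing in $v_2$. Further, for all $v_1\geq1$,
\begin{align}\label{eq:slope}
\partial F(v_1)\geq\partial F(v_1+1)\geq\frac{1-q_1}{q_2}.
\end{align}
\end{lemma}

\begin{proof}
For a given initial state, a policy is a rule which selects actions from the record of arrivals, past actions and transmission outcomes. Fix $b$, and fix whether the queue is initially empty. Then, the set of such rules, and the joint law of the record and $\tau$ under each rule, do not depend on the initial ages.

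The age $v(t)$ equals $v_1+t$ until the first delivery. It equals $v_2+t$ while the last delivered packet is the initially queued one. At all other times, it is determined by the record. Thus,
\begin{align}\label{eq:affine}
h(v_1,v_2,b)=\inf_{\pi}\big\{\E^\pi[K]\,v_1+\E^\pi[L]\,v_2+A^\pi\big\},
\end{align}
where $K$ and $L$ count the times $1\leq t\leq\tau$ of the first and second kinds, and $A^\pi$ does not depend on the initial ages. The middle term is absent if the queue is initially empty. It follows that $h$ is non-decreasing in $v_1$ and in finite $v_2$, and concave in $v_1$. This proves the claim on $R$ and the first inequality in \eqref{eq:slope}.

From the state $(v_1,\infty,1)$, $K$ is the number of failures before the first delivery. The first attempt fails with probability $1-q_1$, and each later one fails with conditional probability at least $1-q_2$. Hence, every slope in \eqref{eq:affine} satisfies
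\begin{align*}
\E^\pi[K]\geq\sum_{k\geq0}(1-q_1)(1-q_2)^{k}=\frac{1-q_1}{q_2},
\end{align*}
which proves the second inequality in \eqref{eq:slope}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:2}
For all integers $1\leq v_2\leq v_1$,
\begin{align}\label{eq:main}
D(v_1+1,v_2)\geq D(v_1,v_2)+(q_2-q_1).
\end{align}
Consequently, if action $0$ is optimal at $(v_1,v_2,1)$, then it is the only optimal action at $(v_1+x,v_2,1)$ for every integer $x\geq1$.
\end{theorem}

\begin{proof}
At the state $(v_1,v_2,0)$, equation \eqref{eq:acoe} reads
\begin{align}\label{eq:R}
g+R(v_1,v_2)={}&q_2\big[v_2+1+\bar h(v_2+1,\infty)\big]\nonumber\\
&+(1-q_2)\big[v_1+1+\bar h(v_1+1,v_2+1)\big].
\end{align}
Let $e=\partial R-\partial F=-\partial D$ and $e^+=\max\{e,0\}$. The increment of a minimum of two functions is at most the larger of their increments. Thus, by \eqref{eq:min}, for finite packet ages,
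\begin{align*}
\partial\bar h\leq\max\{\partial R,\partial F\}=\partial F+e^+ .
\end{align*}
We take differences in \eqref{eq:R}, where the first bracket does not depend on $v_1$, and we use $\partial F(v_1+1)\leq\partial F(v_1)$, to get
\begin{align*}
\partial R(v_1,v_2)\leq(1-q_2)\big[1+\partial F(v_1)+e^+(v_1\!+\!1,v_2\!+\!1)\big].
\end{align*}
Subtracting $\partial F(v_1)$ and using $q_2\,\partial F(v_1)\geq1-q_1$ gives
\begin{align}\label{eq:key}
e(v_1,v_2)\leq(1-q_2)\,e^+(v_1\!+\!1,v_2\!+\!1)-(q_2-q_1).
\end{align}
Since $q_2>q_1$, iterating \eqref{eq:key} shows that, for every $k\geq1$,
\begin{align*}
e^+(v_1,v_2)\leq(1-q_2)^k\,e^+(v_1+k,v_2+k).
\end{align*}
By \eqref{eq:growth}, the last factor is $O(k)$, so the right side tends to $0$. Hence, $e^+$ vanishes everywhere, and \eqref{eq:key} becomes \eqref{eq:main}. Finally, if $D(v_1,v_2)\geq0$, then $D(v_1+x,v_2)\geq x(q_2-q_1)>0$.
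\end{proof}

By Lemma~\ref{lem:1}, $D$ is also non-increasing in $v_2$. Thus, if action $1$ is optimal at $(v_1,v_2,1)$, then it is optimal at $(v_1,v_2+x,1)$ for $0\leq x\leq v_1-v_2$. Together with \eqref{eq:main}, this shows that
\begin{align*}
\theta(v_2)=\min\{v_1\geq v_2: D(v_1,v_2)\geq0\}
\end{align*}
is finite and non-decreasing in $v_2$. By Theorems~\ref{th:1} and~\ref{th:2}, the stationary deterministic policy which keeps the old packet at $(v_1,v_2,1)$ exactly when $v_1\geq\theta(v_2)$ is optimal.

\textit{The boundary case $q_1=0$:} Here, the age never returns to $1$. We let $\tau$ be the first time at which a delivery leaves the user with age $2$, i.e., a packet goes through at its second attempt, and we take $\phi(\lambda)=\bar h_\lambda(2,\infty)$. Two points need a new argument, and the rest of the proofs are unchanged.

The first point is \eqref{eq:growth}. Under the policy which never preempts, any three consecutive slots contain such a delivery with conditional probability at least $pq_2^2$. This gives the upper bound as before. Under any policy, every delivered packet other than the initially queued one has had a second attempt, and each second attempt succeeds with probability $q_2$. Thus, the expected number of deliveries up to $\tau$ is at most $1+1/q_2$. Between deliveries, the age rises by one per slot, so the negative terms in \eqref{eq:h} have expected total at least $-(2+1/q_2)\lambda^2$. This gives the lower bound, and shows that \eqref{eq:h} is well defined even if $\tau$ can be infinite. Since $2(v-\lambda)=v+(v-2\lambda)$, it also shows that policies with $\E[\sum_{t=1}^{\tau}v(t)]=\infty$ contribute $+\infty$ to \eqref{eq:h} for every $\lambda$, and can be ignored. All other policies have $\E[\tau]<\infty$, so the affine functions used above have finite coefficients.

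The second point is that $\tau$ now depends on whether $v_2=1$ initially, so we use \eqref{eq:affine} only on the states with $v_2\neq1$. This proves \eqref{eq:slope} and the monotonicity of $h$ on those states. Only such states appear on the right side of \eqref{eq:R}. Hence, $R$ is non-decreasing in $v_2$ on the whole range $1\leq v_2\leq v_1$, and Lemma~\ref{lem:1} holds as stated.

\end{document}
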